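\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}

\DeclareMathOperator{\sint}{int}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Weighted Inverse Method for Global Optimization:
Optimal Number of Domain Estimations and Termination for Design Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inverse optimization method never evaluates the objective. It submits a box and a threshold to a domain estimation procedure, which labels the box empty, filled or undecided. Karpukhin showed that such a method finishes when it is supplied with a convergent accuracy estimate. He gave no bound on its cost and asked when the domain estimation procedure alone is enough.

For monotone procedures we give a necessary and sufficient condition, together with a deterministic algorithm that makes $O(R+D+\log(2+|f^*|/\varepsilon))$ calls. Here $f^*$ is the optimal value, $\varepsilon$ is the accuracy, and $R$, $D$ are the sizes of the smallest subdivision certificates just below and just above $f^*$. The constant is absolute, and each of the three terms is necessary. A second algorithm competes with certificates made of boxes of any shape, up to a polylogarithmic factor. We also settle termination for design centering with star-shaped patterns.
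\end{abstract}

\section{Introduction}
We seek a proven approximate solution of the problem
\begin{equation}\label{problem}
    f(x)\to\min,\qquad x\in F\subset X,
\end{equation}
whose optimal value is denoted by $f^*$. In the terminology of Karpukhin \cite{Kar}, a \textbf{straight} method computes or bounds the objective on parts of the domain. An \textbf{inverse} method names a threshold $t$ and asks how a box is placed relative to the set $\{x\in F\mid f(x)\le t\}$. The procedure that answers may leave the question undecided.

The main result of \cite[Theorems 1 and 2]{Kar} is that the inverse graphical algorithm returns an $\varepsilon$-optimal solution in finitely many steps. It assumes an approximation property of the procedure and the convergence of a separate accuracy estimate. The number of steps is not bounded. Convergence of the estimate built from the procedure itself is left open, both in general and for design centering \cite[Sections 4.3 and 5]{Kar}.

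We replace finiteness by a sharp bound. Call a box obtained from $X$ by repeated halving a cell. Let $R(a)$ be the least number of cells with which the procedure can prove $f^*>a$. Let $D(c)$ be the size of the smallest certificate locating a solution of value at most $c$ (Definition~\ref{cert_def}). For all multiples $a,c$ of $\varepsilon/2$ with $c-a\le\varepsilon$, our algorithm stops after at most
\begin{equation}\label{main_bound}
    33R(a)+12D(c)+33\log_2\left(2+2|a|/\varepsilon\right)
\end{equation}
calls. Its only inputs are $X$, $\varepsilon$ and the procedure. Bisection with a separate subdivision for every threshold gives a bound in which the subdivision size is multiplied by the logarithm. In (\ref{main_bound}) the two are added, and the coefficients do not depend on the dimension. For the objective $|x|^2$ the gain over the algorithm of \cite{Kar} is exponential.

After discussing earlier research we present the algorithm, the matching lower bounds, the termination criterion and an extension to boxes of arbitrary shape. Design centering is treated next. The longer proofs are collected in the appendix.

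\section{Related work}
Subdivision of the objective range goes back to Shary \cite{Sha}. Our model is that of \cite{Kar}. For a fixed threshold, recursive three-valued labelling of boxes is the standard technique of set inversion and continuous constraint satisfaction \cite{JW,SF}. We use it unchanged to search for a solution point.

The closest complexity results concern search with thresholds. Gao, Guibas, Kirkpatrick, Laaser and Saxe \cite{Gao} proved that finding the minimum of $N$ numbers from a universe of size $U$ takes $\Theta(N+\log U)$ unary tests. Their list is fixed in advance. Our cells form an infinite tree, whose relevant part depends on the unknown optimum. For trees, Helmert, Lattimore, Lelis, Orseau and Sturtevant \cite{Hel} combine threshold search with doubling budgets. With integer costs they expand $O(N\log C^*)$ nodes, where $N$ nodes have cost at most the optimum $C^*$. We obtain a sum in place of this product, at the price of storing the current partition; their tree search needs memory only linear in the depth. Selection in a heap takes linear time \cite{Fre,KKZZ}, but it uses comparisons between keys, which a domain estimation procedure does not offer.

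Among straight methods, the sharpest bounds we know for individual problems are those of Bachoc, Cesari and Gerchinovitz \cite{BCG} and Zhao \cite{Zhao}. They determine the number of evaluations needed under a known Lipschitz bound with slack, up to factors exponential in the dimension. Corollary~\ref{instance_cor} is a counterpart for three-valued answers and an unknown order of accuracy. Covers by boxes serve as certificates in the work of Abo Khamis, Ngo, R\'e and Rudra on joins \cite{ANRR}. Their oracle supplies the boxes, while our algorithm has to guess them.

Several tools are borrowed. Median queries with multiplicative weights come from search with errors and from online learning \cite{Riv,LW}. Our contribution is the choice of weights, which makes one subdivision serve all thresholds at once. The algorithm for arbitrary boxes combines reweighting for set cover \cite{BG} with the learn-or-cover alternative of Gupta, Kehne and Levin \cite{GKL}. Lemma~\ref{incidence_lemma} is a weighted form of an incidence bound of Chan and Har-Peled \cite[Lemma 2.3]{CH}.

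\section{General weighted inverse optimization method}
In (\ref{problem}), $X\subset\mathbb R^n$ is a box, $f\colon X\to\mathbb R$ is continuous, and $F$ is closed with nonempty interior. A \textbf{box} is a compact axis-parallel hyperrectangle of positive volume, and $\delta(B)$ is its diameter. A \textbf{domain estimation procedure} assigns to a box $B\subset X$ and a real $t$ a value $C(B,t)\in\{0,\beta,1\}$ such that
\[
\begin{aligned}
 C(B,t)=0&\ \Longrightarrow\ f>t\mbox{ on }B\cap F,\\
 C(B,t)=1&\ \Longrightarrow\ B\subset F\mbox{ and }f\le t\mbox{ on }B.
\end{aligned}
\]
For the values $0$, $\beta$, $1$ the box is called \textbf{empty}, \textbf{boundary} and \textbf{filled} at $t$, respectively. These words always refer to the answer of $C$. One evaluation of $C$ is a \textbf{call}.

We assume that $C$ is \textbf{monotone}: if $B$ is empty at $t$, then every box $B'\subset B$ is empty at every $t'\le t$; if $B$ is filled at $t$, then every box $B'\subset B$ is filled at every $t'\ge t$. Exact tests and inclusion isotone interval bounds have this property. Other procedures are covered by a remark at the end of the section.

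The algorithms we consider are deterministic and see the problem only through calls. An algorithm is \textbf{correct} at accuracy $\varepsilon>0$ if, for every problem and every monotone procedure on which it stops, it returns a pair $(t,x)$ with
\[
    x\in F,\qquad f(x)\le t\le f^*+\varepsilon.
\]

\textbf{Cells} are the nodes of the following binary tree. The root $X$ has depth $0$. The children of a cell of depth $j$ are its two halves along coordinate $1+(j\bmod n)$. Two cells are either nested or have disjoint interiors. All boxes used by the algorithm of \cite{Kar} are cells.

\subsection{The algorithm}
Put $\eta=\varepsilon/2$ and $\Gamma=\eta\mathbb Z$. All our thresholds lie in $\Gamma$. Given nonnegative weights on thresholds with a finite positive sum, a \textbf{median} is a threshold $s$ such that each of the sets $\{t\le s\}$ and $\{t\ge s\}$ carries at least half of the sum.

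The \textbf{search at $c$} maintains a first-in first-out queue, initially containing $X$. One step removes the first cell $B$ and calls $C(B,c)$. A filled cell is reported, an empty cell is dropped, and the children of a boundary cell are appended to the queue. If the queue is exhausted, the step does nothing.

The main algorithm maintains a partition $\mathcal X$ of $X$ into cells. The label $\lambda(B)$ is a proven lower bound on $B$, and $L$ is the least label.

\medskip\hrule
\begin{center}\large\textbf{The weighted inverse algorithm}\end{center}
\begin{enumerate}
\item Set $\mathcal X=\{X\}$ and $\lambda(X)=L=-\infty$. Give the thresholds the weights
\[
    w(k\eta)=\frac1{(|k|+1)(|k|+2)},\qquad k\in\mathbb Z.
\]
\item\label{step_bound} Make one bounding step.
  \begin{enumerate}
  \item Take $B\in\mathcal X$ with $\lambda(B)=L$ and a median $s$ of the weights $w(t)$, $t>L$. Call $C(B,s)$.
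  \item If $B$ is empty, set $\lambda(B)=s$ and multiply $w(t)$ by $3/4$ for $L<t\le s$.
  \item Otherwise replace $B$ by its two children, both with label $L$. Multiply $w(t)$ by $4/3$ for $L<t<s$ and by $1/3$ for $t\ge s$.
  \item Set $L=\min_{B\in\mathcal X}\lambda(B)$.
  \end{enumerate}
\item\label{step_search} If $L>-\infty$, advance each of the searches at $c=L+\eta$ and $c=L+2\eta$ by one step. Every search keeps its queue between iterations. If the search at $c$ reports a cell, return $c$ and a point of that cell.
\item Go to step~\ref{step_bound}.
\end{enumerate}
\hrule\medskip

After $T$ iterations the ratio of the current weights to the initial ones is a step function with at most $T$ jumps on $\{t>L\}$. Sums of initial weights telescope. Hence the state is finite and medians can be computed exactly.

\subsection{Formal study}
We check correctness first and then turn to the cost.

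\begin{lemma}\label{bound_lemma}
The value $L$ never decreases, and $L<f^*$ throughout the algorithm.
\end{lemma}
\begin{proof}
Labels are either inherited or raised. A finite label is a threshold at which the cell or one of its ancestors was found empty. So a cell containing a minimizer has a label below $f^*$.
\end{proof}

\begin{theorem}\label{correct_theorem}
The weighted inverse algorithm is correct.
\end{theorem}
\begin{proof}
The returned point $x$ lies in a cell filled at $c$. Thus $x\in F$ and $f(x)\le c\le L+\varepsilon<f^*+\varepsilon$.
\end{proof}

The cost will be measured by the following quantities, which do not depend on any algorithm.

\begin{definition}\label{cert_def}
Let $N$ be a positive integer. A \textbf{lower certificate} of size $N$ at $a$ is a cover of $X$ by at most $N$ boxes empty at $a$. An \textbf{upper certificate} of size $N$ at $c$ consists of a box $B_0$ filled at $c$ and at most $N$ boxes empty at $c$, such that the part of $X$ outside the empty boxes has volume at most $N\vol B_0$. We write $R(a)$ and $D(c)$ for the least sizes of lower and upper certificates made of cells, with value $\infty$ if there is none.
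\end{definition}

An upper certificate narrows the domain to a set in which a filled box is not too rare. Any filled cell yields one of finite size. The main result is as follows.

\begin{theorem}\label{main_theorem}
Let $a,c\in\Gamma$ satisfy $c-a\le\varepsilon$, $R(a)<\infty$ and $D(c)<\infty$. Then the weighted inverse algorithm stops after at most
\[
    33R(a)+12D(c)+33\log_2\left(2+2|a|/\varepsilon\right)
\]
calls.
\end{theorem}

None of the terms can be reduced by more than a constant factor.

\begin{theorem}\label{lower_theorem}
Consider any algorithm that is correct at accuracy $\varepsilon$.
\begin{enumerate}
\item If it queries only cells, then on every problem and for every monotone procedure it makes at least $R(f^*-\varepsilon)$ calls.
\item For every integer $h\ge0$ there is an instance with $R(-\varepsilon)=1$ and $D(0)=2^h$ on which it makes at least $2^h$ calls.
\item For every integer $M\ge1$ there are an instance and $a\in\Gamma$ with $|a|\le2M\varepsilon$ and $R(a)=D(a+\varepsilon)=1$ on which it makes at least $\log_3M$ calls.
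\end{enumerate}
\end{theorem}

In Theorem~\ref{main_theorem} one may take the largest $a\in\Gamma$ with $a\le f^*-\varepsilon/2$, and $c=a+\varepsilon>f^*$. Then $R(a)$ is at most the cost of any correct cell algorithm at accuracy $\varepsilon/2$, even one designed for the given instance. The other two lower bounds are worst-case statements. When the error of the procedure has a definite order, both the term $D(c)$ and the change of accuracy disappear.

\begin{corollary}\label{instance_cor}
Let $F=X$, $p>0$ and $0<\alpha\le A$. Suppose that a cell $B$ is empty at $t$ if $\min_Bf>t+A\delta(B)^p$, and only if $\min_Bf>t+\alpha\delta(B)^p$. Suppose also that a cell $B$ containing a minimizer is filled at $f^*+A\delta(B)^p$. If some correct algorithm querying cells stops after $N$ calls, then at the same accuracy the weighted inverse algorithm stops after
\[
    O\bigl(N+\log(2+|f^*|/\varepsilon)\bigr)
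\]
calls. The constant depends only on $n$, $p$ and $A/\alpha$.
\end{corollary}

We now come to the termination question of \cite{Kar}, and recall the \textbf{inverse graphical algorithm} studied there. It starts from a threshold $t>f^*$ and the active box $X$. On each level the active boxes are congruent, and the step $\delta$ is their diameter times a parameter $S>0$. While some active box is filled at $t-\delta$, the algorithm lowers $t$ by $\delta$ and discards the boxes empty at the new threshold. It then computes the \textbf{general accuracy estimate}, the least positive multiple $\delta'$ of $\delta$ such that all active boxes are empty at $t-\delta'$. As suggested in \cite{Kar}, this computation is abandoned on reaching $\delta'\ge\varepsilon$. In that case every active box is split into $2^n$ parts and the next level begins. Otherwise the algorithm returns $t$ and a point of the last filled box, subdividing further if it has not yet seen one.

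\begin{definition}
A procedure is \textbf{complete} if $R(a)<\infty$ for all $a<f^*$ and $D(c)<\infty$ for all $c>f^*$.
\end{definition}

\begin{theorem}\label{finish_theorem}
For a problem with a monotone procedure, the following are equivalent.
\begin{enumerate}
\item The procedure is complete.
\item The weighted inverse algorithm stops for every $\varepsilon>0$.
\item For every $\varepsilon>0$ some correct algorithm stops, having queried only boxes that are finite unions of cells.
\item The inverse graphical algorithm with the general accuracy estimate, for any fixed $S$ and initial threshold, stops for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}

Completeness can be checked locally. We have $R(a)<\infty$ if, for each $x\in X$, all sufficiently small cells containing $x$ are empty at $a$. Otherwise K\"onig's lemma would give an infinite nested chain of cells that are not empty at $a$, and these have a common point. The approximation property of \cite{Kar} says that small boxes containing a point $x\in\sint F$ with $f(x)<t$ are filled at $t$. It gives $D(c)<\infty$ for all $c>f^*$, provided that $\inf_{\sint F}f=f^*$.

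This proviso is also needed in \cite[Theorem 2]{Kar}, where it is not stated. For $X=[0,2]$, $F=[0,1]\cup\{2\}$ and $f(x)=-x$, no box is filled below $-1$, although $f^*=-2$.

The two algorithms thus converge on the same instances, but their costs can be far apart.

\begin{corollary}\label{gap_cor}
Let $X=F=[0,1]^n$ and $f(x)=|x|^2$, and let $C$ answer $0$ or $1$ whenever that answer is true. As $\varepsilon\to0$, the weighted inverse algorithm makes $O_n(\log(1/\varepsilon))$ calls. For any fixed $S$ and initial threshold, the inverse graphical algorithm with the general accuracy estimate makes $\Omega(\varepsilon^{-n/2})$ calls along a sequence $\varepsilon\to0$.
\end{corollary}

\subsection{Boxes of arbitrary shape}
Rescale $X$ to $[0,1]^n$ and fix a working precision $b\ge1$. A \textbf{$b$-box} is a box in $X$ with vertices in $2^{-b}\mathbb Z^n$. Such boxes can give much smaller certificates than cells. For example, let the boxes empty at $a$ be those that do not cross the hyperplane $x_1=z$, where $z$ is an odd multiple of $2^{-b}$. Two $b$-boxes form a lower certificate, whereas $R(a)\ge2^{(n-1)(b-1)}$. An algorithm can nevertheless come close to the best choice of boxes.

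\begin{theorem}\label{box_theorem}
Given $b$ and $\varepsilon$, there is a correct algorithm querying $b$-boxes with the following property. Let $a,c\in\Gamma$, $c-a\le\varepsilon$ and $|a|\le2^b\eta$. Suppose that there are a lower certificate at $a$ and an upper certificate at $c$, both of size $N$ and made of $b$-boxes. Then the algorithm, which is not given $a$, $c$ or $N$, stops after
\[
    O_n\bigl(Nb\log^{n-1}(2N)\bigr)
\]
calls.
\end{theorem}

The least such $N$ is at most $2^{nb}$, so the loss relative to it is $O_n(b^n)$. The factor $b$ is necessary, and in the bound $b^n$ the exponent is optimal to within three.

\begin{theorem}\label{box_lower_theorem}
Fix a correct algorithm, which may query any boxes. Let $T$ be its worst-case number of calls over the instances satisfying the hypothesis of Theorem~\ref{box_theorem} with given $N$ and $b$.
\begin{enumerate}
\item If $2\le N\le2^{b/2}$, then $T\ge Nb/15$.
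\item If $n\ge4$, there are arbitrarily large $b$ and corresponding $N$, independent of the algorithm, for which $T=\Omega_n(Nb^{n-3}/\log^{n-1}b)$.
\end{enumerate}
\end{theorem}

Finally, neither algorithm needs monotonicity to be correct. The proofs of Theorems~\ref{main_theorem} and~\ref{box_theorem} use it only inside the boxes of the certificates. Both bounds therefore hold for an arbitrary procedure, if certificates are restricted to boxes whose answers are inherited as in the definition of monotonicity.

\section{Solving the design centering problem}
Let the \textbf{contour} $Q\subset X$ be a compact polytope with nonempty interior, whose boundary is a finite union of simplices $\sigma$. Let the \textbf{pattern} $K$ be a polytope that is star-shaped about the interior point $0$ and has no face hyperplane through $0$. Neither is assumed convex. The task is to maximize
\[
    r(x)=\max\{\rho\ge0\mid x+\rho K\subset Q\}
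\]
over $Q$; we denote the maximum by $r^*$. Under these assumptions $\theta K\subset\sint K$ for $0\le\theta<1$, and $r$ is continuous \cite[Lemma 4 and Theorem 5]{Kar}. Extending $r$ by zero, we obtain (\ref{problem}) with $f=-r$ and $F=Q$. A radius $\rho$ corresponds to the threshold $-\rho$.

Following \cite[Section 4.2]{Kar}, write $K$ as a finite union of full-dimensional convex polytopes $K_j$. We take them all to contain $0$, which can be arranged by passing to the convex hull of $K_j\cup\{0\}$. For $\rho>0$ the \textbf{elements} are the Minkowski sums $\sigma+(-\rho\sint K_j)$. The procedure answers as follows:
\begin{itemize}
\item $B$ is empty if it misses $Q$ or lies in one element;
\item $B$ is filled if it lies in $Q$ and misses $\partial Q+(-\rho K)$;
\item $B$ is boundary otherwise.
\end{itemize}
For $\rho\le0$, boxes missing $Q$ are empty and boxes inside $Q$ are filled. The elements in \cite{Kar} are closed. We use open ones because an empty box requires the strict inequality $r<\rho$.

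\begin{theorem}\label{design_theorem}
This is a monotone domain estimation procedure. If one of the parts $K_j$ contains $0$ in its interior, then the procedure is complete. Consequently, both the weighted inverse algorithm and the inverse graphical algorithm with the general accuracy estimate stop for every $\varepsilon>0$.
\end{theorem}

The hypothesis can always be met by adding one small simplex around $0$ to the list of parts. It cannot simply be omitted. Take $Q=[-10,10]\times[0,2]$ and $X=[-10,10]\times[-1,2]$, and cut $K=[-1,1]^2$ into its upper and lower halves. Then $r^*=1$. For $\rho<2$, every closed element containing the origin lies on one side of the horizontal axis, while every cell containing the origin crosses this axis. Hence no such cell is empty, whether the elements are open or closed, and neither algorithm stops for $\varepsilon<1$.

\section{Conclusions and future work}
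A monotone domain estimation procedure suffices for global optimization by subdivision exactly when it is complete. Not knowing the optimal value then costs a constant factor over the certificate sizes, plus an additive logarithm.

For arbitrary boxes the exact exponent in the loss remains open; it lies between $n-3$ and $n$. The algorithm of Theorem~\ref{box_theorem} is economical in calls, but as written its internal work is exponential in $nb$. Our results also count every call separately, whereas a graphical implementation shares work among boxes tested at one threshold. We report no experiments, and the cost in such a batched model deserves its own study.

\appendix
\section{Proofs}
\subsection{Supporting theory}
The first lemma carries the main idea. It holds for all thresholds simultaneously.

\begin{lemma}\label{weight_lemma}
Let $a=k\eta\in\Gamma$ and $R(a)<\infty$. Then $L\ge a$ after at most $11(R(a)+\log_2(|k|+2))$ bounding steps, unless the algorithm has already stopped.
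\end{lemma}
\begin{proof}
Let $W=\sum_{t>L}w(t)$. Initially $W=3/2$. Since $s$ is a median, an empty answer changes this sum to at most $W-\frac14\cdot\frac W2=\frac78W$. Any other answer changes it to at most $\frac43W-\frac W2=\frac56W$. Raising $L$ only removes terms. Therefore
\begin{equation}\label{total_weight}
    W\le\tfrac32\left(\tfrac78\right)^T
\end{equation}
after $T$ steps.

Suppose that $L<a$ after $T$ steps, and hence during all of them. Let $P$ be the number of cells of $\mathcal X$ with label below $a$. Let $G$ be the number of splits made so far with $s\le a$. An empty answer lowers $P$ by one if $s\ge a$ and leaves it unchanged otherwise. A split raises $P$ by one, and also raises $G$ by one if $s\le a$. Comparing this with the updates of the weights gives
\begin{equation}\label{one_weight}
    w(a)=\frac{(4/3)^{P-1}\,4^{-G}}{(|k|+1)(|k|+2)}.
\end{equation}
Here $P\ge1$, because $L<a$.

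The cells of a smallest lower certificate at $a$ are the leaves of a full binary tree with $R(a)-1$ internal nodes. By monotonicity, a cell split with $s\le a$ is not contained in a leaf, so it is an internal node. No cell is split twice. Thus $G\le R(a)-1$.

Now $w(a)\le W$, together with (\ref{total_weight}) and (\ref{one_weight}), yields
\[
    T\log_2\tfrac87\le2R(a)+2\log_2(|k|+2)-1.
\]
As $\log_2\frac87>\frac2{11}$, we get $T+1\le11(R(a)+\log_2(|k|+2))$.
\end{proof}

\begin{lemma}\label{search_lemma}
If $D(c)<\infty$, the search at $c$ reports a filled cell within $4D(c)$ steps.
\end{lemma}
\begin{proof}
Take an upper certificate of size $D=D(c)$, and let $h$ be the depth of its filled cell $B_0$. Partition $X$ into the maximal cells among the given empty cells of depth at most $h$, and the remaining cells of depth $h$. At most $D$ members of this partition contain a given empty cell. The interiors of the others are uncovered, so there are at most $D$ of them by the volume condition. The tree with these leaves has fewer than $4D$ nodes.

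The search visits cells in order of depth and never descends into an empty cell. Up to depth $h$ it therefore visits only nodes of this tree. No ancestor of $B_0$ is empty at $c$, so the search reports a cell no later than on reaching $B_0$.
\end{proof}

The last lemma describes what every successful run must contain.

\begin{lemma}\label{run_lemma}
Suppose that a correct algorithm returns $(t,x)$ on a problem with a monotone procedure. Then
\begin{enumerate}
\item some call with threshold at most $t$ returned $1$;
\item the boxes found empty at thresholds at least $t-\varepsilon$ cover $X$.
\end{enumerate}
In particular, the queried boxes include a box filled at $f^*+\varepsilon$ and a lower certificate at $f^*-\varepsilon$.
\end{lemma}
\begin{proof}
Let $(\tilde f,\tilde F)$ be a problem for which all answers $0$ and $1$ of the run are true. Let $\tilde C$ answer $0$ or $1$ when this follows from those answers by monotonicity, and $\beta$ otherwise. This is a monotone procedure for the new problem. It agrees with $C$ on every call of the run, because $C$ is monotone. So $(t,x)$ must also be a valid output for $(\tilde f,\tilde F)$.

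If the first statement fails, choose $t'>t$ below all thresholds at which $1$ was returned. Put $\tilde f=\max(f,t')$ and $\tilde F=F$. All answers remain true, but $\tilde f(x)>t$.

If the second statement fails, choose an uncovered point $y$. Choose $a<t-\varepsilon$ above all thresholds of the run that are smaller than $t-\varepsilon$. Then $a<f^*$. Put
\[
    \tilde F=F\cup\{y\},\qquad
    \tilde f(z)=\min\bigl\{\max(f(z),f^*),\ a+\Lambda|z-y|\bigr\}.
\]
The boxes in the second statement are at a positive distance from $y$. For large $\Lambda$ we thus have $\tilde f=f$ at their feasible points, and their answers remain true. The other empty answers remain true since $\tilde f\ge a$. The filled answers remain true since $\tilde f\le f$ on $F$. But the new optimum is $a<t-\varepsilon$, a contradiction.

The last assertion follows from $f^*\le t\le f^*+\varepsilon$ and monotonicity.
\end{proof}

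\subsection{Proof of Theorem~\ref{main_theorem}}
\begin{proof}
By Lemma~\ref{weight_lemma}, after at most $11(R(a)+\log_2(2+2|a|/\varepsilon))$ iterations either the algorithm has stopped or $L\ge a$. Since some cell is filled at $c$, from then on
\[
    a\le L<f^*\le c\le a+2\eta.
\]
Hence $c\in\{L+\eta,L+2\eta\}$ in every later iteration, and step~\ref{step_search} advances the search at $c$. By Lemma~\ref{search_lemma} the algorithm stops within $4D(c)$ further iterations. An iteration makes at most three calls.
\end{proof}

\subsection{Proofs of Theorem~\ref{lower_theorem} and Corollary~\ref{instance_cor}}
\begin{proof}[Proof of the theorem]
The first statement follows from Lemma~\ref{run_lemma}.

For the second, let $f\equiv0$ and let $F$ be one of the $2^h$ cells of depth $h$. For $t<0$ let all boxes be empty. For $t\ge0$ let the boxes inside $F$ be filled and the others boundary. Then $R(-\varepsilon)=1$ and $D(0)=2^h$. Answer the first $2^h-1$ calls by $0$ when $t<0$ and by $\beta$ otherwise. A box lies in at most one cell of depth $h$, so these answers agree with some choice of $F$. By Lemma~\ref{run_lemma} the algorithm needs another call.

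For the third, let $F=X$ and $f\equiv2j\varepsilon$ with $1\le j\le M$. Let all boxes be empty at $t<f^*$ and filled at $t\ge f^*$, and put $a=f^*-\varepsilon$. These $M$ instances require pairwise different outputs. A ternary decision tree of depth $T$ has at most $3^T$ leaves, so $3^T\ge M$.
\end{proof}

\begin{proof}[Proof of the corollary]
Choose $a\in\Gamma$ with $f^*-3\varepsilon/4<a\le f^*-\varepsilon/4$, and put $c=a+\varepsilon$. Let $h$ be the least depth at which cells satisfy $A\delta(B)^p<\varepsilon/4$. All cells of depth $h$ are empty at $a$, and one of them is filled at $c$.

By Lemma~\ref{run_lemma}, at most $N$ cells $H$ empty at $f^*-\varepsilon$ cover $X$. If $\alpha\delta(H)^p\ge4\varepsilon$, then
\[
    \min_Hf>f^*-\varepsilon+\alpha\delta(H)^p\ge c+\tfrac12\alpha\delta(H)^p.
\]
The diameter halves every $n$ levels, so $H$ splits into $O(1)$ cells empty at $c$, and hence at $a$. If $\alpha\delta(H)^p<4\varepsilon$, then $H$ is covered by $O(1)$ cells of depth $h$. This gives $R(a)=O(N)$ and $D(c)=O(N)$, and Theorem~\ref{main_theorem} applies.
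\end{proof}

\subsection{Proofs of Theorem~\ref{finish_theorem} and Corollary~\ref{gap_cor}}
\begin{proof}[Proof of the theorem]
For $1\Rightarrow2$, apply Theorem~\ref{main_theorem} with $a\in\Gamma\cap(f^*-\varepsilon,f^*)$ and $c=a+\varepsilon$. Theorem~\ref{correct_theorem} gives $2\Rightarrow3$. For $3\Rightarrow1$, split the boxes provided by Lemma~\ref{run_lemma} into cells and let $\varepsilon\to0$.

Assume statement 4. A finished run has a cell filled at $t$. Its active and discarded cells cover $X$ and are all empty at $t-\varepsilon$. Hence $t-\varepsilon<f^*\le t$, and both $R(f^*-\varepsilon)$ and $D(f^*+\varepsilon)$ are finite. This proves $4\Rightarrow1$.

Assume statement 1 and put $\theta=\varepsilon/8$. Each level of the inverse graphical algorithm is finite, since $t\ge f^*$ throughout. On a sufficiently deep level, $\delta<\theta$, all cells of that level are empty at $f^*-\theta$, and some cell $B$ of that level is filled at $f^*+\theta$.

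Consider the moment when lowering ends on this level. If $t-\delta\ge f^*+\theta$, then no ancestor of $B$ has been discarded and $B$ is filled at $t-\delta$, so lowering would continue. Thus $t<f^*+2\theta$. The least multiple of $\delta$ that is at least $3\theta$ then passes the accuracy test, so $\delta'<4\theta<\varepsilon$.

The algorithm therefore reaches its final step on this level or earlier. If it has seen no filled box, $t$ is still the initial threshold and exceeds $f^*$. Some cell is then filled at $t$, and subdivision finds a filled box.
\end{proof}

\begin{proof}[Proof of the corollary]
Let $\varepsilon<1$, $a=-\eta$ and $c=\eta$. Clearly $R(a)=1$. Choose $j$ with $4^{-j-1}\le c<4^{-j}$. The $nj$ cells split off on the path from $X$ to $[0,2^{-j}]^n$ are empty at $c$. The cell $[0,2^{-j-n}]^n$ is filled at $c$. Hence $D(c)\le\max(nj,2^{n^2})$, and Theorem~\ref{main_theorem} gives the upper bound.

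In the inverse graphical algorithm the thresholds and active boxes of a level do not depend on $\varepsilon$. The thresholds are positive and tend to $0$ by Theorem~\ref{finish_theorem}. So $t$ is lowered on infinitely many levels. At the start of such a level $t>\delta$, and the active boxes cover $\{x\in X\mid |x|^2\le\delta\}$. Their diameter is $\delta/S$, so there are $\Omega(\delta^{-n/2})$ of them, and all are queried. The run with $\varepsilon=\delta$ reaches this level, because the accuracy estimate is never smaller than the current step.
\end{proof}

\subsection{Proof of Theorem~\ref{box_theorem}}
A \textbf{pixel} is a $b$-box with all sides equal to $2^{-b}$. There are $2^{nb}$ pixels and at most $4^{nb}$ $b$-boxes. We identify a $b$-box with its set of pixels. For an integer $N\ge1$ put
\[
    M=32nN,\qquad \ell=\lceil\log_2(2M+1)\rceil,\qquad
    \kappa=\frac1{64N(2\ell)^{n-1}}.
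\]

\begin{lemma}\label{incidence_lemma}
Let $\mu$ and $\nu$ be probability distributions on pixels and on $b$-boxes, respectively. If $\sum_H\nu(H)\mu(H)\ge1/(8N)$, then some $b$-box $B$ satisfies
\[
    \mu(B)>\kappa,\qquad \nu\{H\mid H\supset B\}>\kappa.
\]
\end{lemma}
\begin{proof}
Fix a coordinate $i\ge2$ and order the $2^b$ layers of pixels along it. For $j=1,\dots,M$, mark the first layer at which the cumulative $\mu$-mass reaches $j/M$. Call each marked layer and each maximal run of unmarked layers a slab. There are at most $2M+1$ slabs, and every unmarked run has mass at most $1/M$.

In each coordinate $i\ge2$, shrink $H$ to the whole slabs that it spans, and call the result $H'$; it may be empty. This removes parts of at most two unmarked runs per coordinate. Consequently
\begin{equation}\label{shrunk}
    \sum_H\nu(H)\mu(H')\ge\frac1{8N}-\frac{2n}M=\frac1{16N}.
\end{equation}

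Build a binary tree of height at most $\ell$ over the slabs of each coordinate $i\ge2$. A run of slabs is a disjoint union of at most $2\ell$ nodes, and a slab lies in at most $2\ell$ nodes. Call a product $Y$ of one node from each tree a column. Then $H'$ is a disjoint union of at most $(2\ell)^{n-1}$ pieces $J\times Y$, where $J$ is the first side of $H$. Each pixel projects into at most $(2\ell)^{n-1}$ columns. For $n=1$ there is a single trivial column.

Call a pixel $u$ of a piece terminal if the part of the piece from the layer of $u$ onwards, along the first coordinate, has mass at most $\kappa$. The terminal pixels of a piece have total mass at most $\kappa$. If $u$ is not terminal, let $B(u,Y)$ be the shortest $b$-box over $Y$ that starts at the layer of $u$ and has mass above $\kappa$. This box depends only on $u$ and $Y$, and it lies in $H$.

If the lemma fails, the boxes $H$ containing any given $B(u,Y)$ have $\nu$-mass at most $\kappa$. Summing separately over terminal and other pixels gives
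\[
    \sum_H\nu(H)\mu(H')\le\kappa(2\ell)^{n-1}+\kappa(2\ell)^{n-1}=\frac1{32N},
\]
which contradicts (\ref{shrunk}).
\end{proof}

The following routine takes $N$ and a finite set $\Theta\subset\Gamma$.

\medskip\hrule
\begin{center}\large\textbf{The covering procedure}\end{center}
\begin{enumerate}
\item For every $t\in\Theta$ let $U_t$ be the set of all pixels, and set $w_t(H)=1$ for every $b$-box $H$. Throughout, write
\[
    W_t=\sum_Hw_t(H),\qquad \Phi_t=|U_t|W_t,\qquad \Phi=\sum_{t\in\Theta}\Phi_t.
\]
\item\label{cover_loop} If $\Phi<1$, return the sets $U_t$. Otherwise let $s\in\Theta$ be a median of the weights $\Phi_t$. Define probability distributions by
\[
    \mu(u)\propto\sum_{t\le s,\ u\in U_t}W_t,\qquad
    \nu(H)\propto\sum_{t\ge s}|U_t|\,w_t(H).
\]
\item\label{cover_weight} If $\sum_H\nu(H)\mu(H)<1/(8N)$, multiply $w_t(H)$ by $\exp(\mu(H)-1/(2N))$ for all $H$ and all $t\ge s$. Go to step~\ref{cover_loop}.
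\item\label{cover_call} Otherwise take $B$ from Lemma~\ref{incidence_lemma} and call $C(B,s)$. If $B$ is empty, remove its pixels from $U_t$ for all $t\le s$. If not, set $w_t(H)=0$ for all $H\supset B$ and all $t\ge s$. Go to step~\ref{cover_loop}.
\end{enumerate}
\hrule\medskip

\begin{lemma}\label{cover_lemma}
If $|\Theta|\le2^{b+2}$, the covering procedure stops after $O_n(b/\kappa)$ calls. Its output has the following properties.
\begin{enumerate}
\item If $t\in\Theta$ has a lower certificate of size $N$ made of $b$-boxes, then $U_t=\emptyset$.
\item If $\Theta=\{t\}$ and at most $N$ $b$-boxes empty at $t$ leave $V$ pixels uncovered, then $|U_t|\le2V$.
\end{enumerate}
\end{lemma}
\begin{proof}
The normalizing constants of $\mu$ and $\nu$ are $\Phi^-=\sum_{t\le s}\Phi_t$ and $\Phi^+=\sum_{t\ge s}\Phi_t$. Both are at least $\Phi/2$. Since $e^v\le1+2v$ on $[0,1]$, step~\ref{cover_weight} multiplies $\Phi^+$ by
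\[
    e^{-1/(2N)}\sum_H\nu(H)e^{\mu(H)}
    \le e^{-1/(2N)}\left(1+\frac1{4N}\right)\le e^{-1/(4N)}.
\]
Step~\ref{cover_call} lowers $\Phi$ by $\mu(B)\Phi^-$ or by $\nu\{H\mid H\supset B\}\Phi^+$, in either case by at least $\kappa\Phi/2$. Initially $\Phi\le2^{3nb+b+2}$. This proves termination and the bound on calls.

In either statement, list the given boxes as $H_1,\dots,H_N$, with repetitions if necessary. If none is given, the second statement is trivial. Suppose the conclusion fails. In the first case $\sum_i\mu(H_i)\ge1$ at all times. In the second case $\mu$ is uniform on $U_t$, and $|U_t|>2V$ at all times, so $\sum_i\mu(H_i)\ge1/2$.

Step~\ref{cover_weight} either leaves $\prod_iw_t(H_i)$ unchanged or multiplies it by $\exp(\sum_i\mu(H_i)-1/2)\ge1$. Step~\ref{cover_call} never sets a factor to zero, because a box inside $H_i$ is empty at every $s\le t$. The product thus stays at least $1$, and so does $W_t$. Since $U_t\ne\emptyset$, we have $\Phi\ge1$ at termination, a contradiction.
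\end{proof}

\begin{proof}[Proof of Theorem~\ref{box_theorem}]
For $N'=1,2,4,\dots$ perform the following round, using $N'$ as the parameter of the covering procedure. First run it with $\Theta=\{k\eta\mid |k|\le2^b\}$. If no $U_t$ is empty, the round ends. Otherwise let $L$ be the largest $t$ with $U_t=\emptyset$. Every pixel lies in a box found empty at a threshold at least $L$, so $L<f^*$.

Next, for each $t\in\{L+\eta,L+2\eta\}$, run the procedure afresh with $\Theta=\{t\}$ and denote the output by $U$. If $U\ne\emptyset$, consider the $b$-boxes containing at least $|U|/(2N')$ pixels of $U$. By averaging, for any subfamily of them some pixel lies in at least a $1/(2N')$ fraction of its members. Greedy selection therefore gives at most $1+2N'\ln4^{nb}$ pixels that hit them all. Query these pixels at $t$. If one is filled, return $t$ and a point of it. The output is valid, as in Theorem~\ref{correct_theorem}.

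Consider the first round with $N'\ge N$. By Lemma~\ref{cover_lemma}, $a\le L<f^*\le c$, so $c$ is one of the two thresholds tried. Let $B_0$ be the filled box of the upper certificate. The run at $c$ never removes a pixel of $B_0$, and it ends with $|U|\le2N|B_0|$. Hence a selected pixel lies in $B_0$ and is filled, and the algorithm stops.

A round makes $O_n(N'b\log^{n-1}(2N'))$ calls. Summing over the powers of two $N'<2N$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{box_lower_theorem}}
\begin{proof}
In both parts $F=X$ and $f\equiv0$. At $t\ge0$ every box is filled. At $t<0$ a box is empty if it belongs to a family $\mathcal E$ closed under taking sub-boxes, and boundary otherwise. We take $a=-\eta$ and $c=0$; the box $X$ alone is an upper certificate. By Lemma~\ref{run_lemma}, the algorithm must query members of $\mathcal E$ that cover $X$.

\emph{Part 1.} Cut $X$ into $N$ slabs at $N-1$ distinct values of $x_1$ from $2^{-b}\mathbb Z\cap(0,1)$. Let $\mathcal E$ consist of the boxes lying in one slab. A member of $\mathcal E$ that meets a cut has that cut as an endpoint of its first side. So all cuts occur among the at most $2T$ such endpoints of the queried boxes. There are at most $3^T$ runs, and each is compatible with at most $4^T$ sets of cuts. Therefore
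\[
    12^T\ge\binom{2^b-1}{N-1}\ge\left(\frac{2^b-1}{N-1}\right)^{N-1}\ge2^{b(N-1)/2},
\]
which gives $T\ge Nb/15$.

\emph{Part 2.} For a large integer $h$ let $Z=\binom{h+n-1}{n-1}$. Let $m$ be the least power of two with $m\ge Z$, and put $b=h\log_2m=\Theta_n(h\log h)$. A tile is a box in $X$ of the form
\[
    \prod_{i=1}^n\left[j_im^{-k_i},(j_i+1)m^{-k_i}\right],\qquad k_1+\dots+k_n=h,
\]
with nonnegative integers $j_i,k_i$. There are $Zm^h$ tiles. Each is a $b$-box of volume $m^{-h}$, and each pixel lies in $Z$ of them. Two distinct tiles intersect in volume at most $m^{-h-1}$. Call a box small if its volume is at most $m^{-h-1}$, and large otherwise. A large box lies in at most one tile.

Select tiles independently with probability $q=(nb+2)/Z$. For large $h$ we have $1/m\le q<1$. Let $\mathcal E$ consist of all small boxes and all boxes inside selected tiles. The selected tiles fail to cover $X$ with probability at most $2^{nb}e^{-qZ}<1/4$. By Markov's inequality, their number exceeds $N=4(nb+2)m^h$ with probability at most $1/4$.

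Credit a call on a small box with $m^{-h-1}$. Credit a call on a large box at a negative threshold with $m^{-h}$ if the box lies in a selected tile and this is the first such call inside that tile. Give no other credit. The union of the boxes found empty has volume at most the total credit. Until the first such call inside a tile, its selection is independent of the answers received. Hence each call has expected credit at most $qm^{-h}$. By Markov's inequality, the algorithm stops within $m^h/(4q)$ calls with probability at most $1/4$.

Some selection avoids all three events. It gives an instance with certificates of size $N$ on which the number of calls exceeds
\[
    \frac{m^h}{4q}=\frac{NZ}{16(nb+2)^2}
    =\Omega_n\left(\frac{Nb^{n-3}}{\log^{n-1}b}\right).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{design_theorem}}
\begin{proof}
Let $\rho>0$ and $x\in Q$. The point $x$ lies in $\sigma+(-\rho\sint K_j)$ exactly when $x+\rho\sint K_j$ meets $\sigma$. In that case $x+\rho K$ contains a neighbourhood of a point of $\partial Q$, so $r(x)<\rho$. If instead $x\notin\partial Q+(-\rho K)$, the connected set $x+\rho K$ contains $x$ and misses $\partial Q$, so $r(x)\ge\rho$. Thus the answers are true. The sets $\rho\sint K_j$ and $\rho K$ grow with $\rho$, which gives monotonicity.

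Let $0<\rho<r^*$ and let $x^*$ be optimal. Then
\[
    x^*+\rho K\subset\sint(x^*+r^*K)\subset\sint Q.
\]
By compactness, $x+\rho K\subset\sint Q$ for all $x$ near $x^*$. Hence a small cell containing $x^*$ is filled at radius $\rho$, and so at all smaller radii.

Let $\rho>r^*$ and put $G=\bigcup_j\sint K_j$. This set is dense in $K$ and contains $0$. It is connected: every $\sint K_j$ has $0$ in its closure, and so meets the interior of the part that surrounds $0$. Suppose that some $x\in Q$ lies in no element. Then $x+\rho G$ contains $x$ and misses $\partial Q$, so it lies in $Q$. Taking closures gives $x+\rho K\subset Q$, contrary to $\rho>r^*$.

The elements and the complement of $Q$ therefore form an open cover of $X$. By the Lebesgue number lemma, all cells of some depth are empty at radius $\rho$. So the procedure is complete, and Theorem~\ref{finish_theorem} applies.
\end{proof}

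\end{document}
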